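\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proofidea}{\noindent\textit{Proof idea.}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cov}{cov}

\title{Zeros of exponential sums and overcomplete blind deconvolution\\ with noise of arbitrary shape}
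\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give polynomial time algorithms for blind deconvolution of discrete distributions in $\RR^d$ that assume nothing about the shape of the noise and allow any polynomial number of components.
The main tool is an algorithm that recovers an exponential sum $g(t)=\sum_{a=1}^k u_ae^{\ip{\mu_a}{t}}$ from a noisy Taylor expansion of constant order of $gh$ at one zero of $g$, where $h$ is an unknown function that does not vanish there.
It works under a deterministic condition on the $\mu_a$s. The condition holds for linearly independent vectors and, for every constant $q$, for $d^q$ smoothed vectors.
As a first application we estimate the means and weights of a mixture of translates of an unknown distribution, with no symmetry, product structure or pairwise separation.
We need one direction in which the range of the means exceeds the scale of the noise by a logarithmic factor, and this factor is optimal up to a constant.
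As a second application, when two mixtures share the same noise, we need neither such a direction nor any finite moment.
\end{abstract}

\section{Introduction}

Measurements are often corrupted by noise whose distribution is not known.
In \emph{blind deconvolution of a discrete distribution} one receives samples of
\begin{equation}\label{eq:model}
Y=Z+\eta,
\end{equation}
where $Z$ equals $\mu_a\in\RR^d$ with probability $w_a$, $a\in[k]$, and $\eta$ is independent of $Z$ and has an unknown distribution.
The task is to estimate the $\mu_a$s and $w_a$s.
Equivalently, one wants the parameters of a mixture of $k$ translates of an unknown distribution.
We call the problem \emph{overcomplete} when $k>d$.

Chen and Rademacher \cite{CR} gave a polynomial time algorithm for $k=d$ when the first and third moments of $\eta$ vanish.
The third cumulant of $Y$ is then free of noise, and they decompose it as a tensor.
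This raises two questions: how many components can be handled, and how much has to be known about the noise?
Better tensor decomposition does not address the second question.
For general $\eta$, every cumulant of $Y$ of order two or more is shifted by an unknown tensor.

Something does survive.
When it is finite, the moment generating function of $Y$ is
\begin{equation}\label{eq:mgf}
\EE e^{\ip{Y}{t}}=\Bigl(\sum_{a\in[k]}w_ae^{\ip{\mu_a}{t}}\Bigr)\,\EE e^{\ip{\eta}{t}},\qquad t\in\CC^d .
\end{equation}
In a region where the second factor does not vanish, the zeros of the left side depend only on $Z$.
We show that the shape of this zero set near one of its points determines $Z$ up to translation, stably and in polynomial time.

\subsection{Our results}

Our results assume that the $\mu_a$s are \emph{virtually independent} (Definition~\ref{def:vi}).
This is a deterministic relaxation of linear independence that can be checked by least squares.
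For every constant $q$ and all large $d$, it holds with high probability for $k\le d^q$ arbitrary vectors after a Gaussian perturbation of inverse polynomial size (Lemma~\ref{lem:smoothed}).
The weights and the noise may be chosen after the perturbation.

\paragraph{Exponential sums from their zeros}
Let $g(t)=\sum_au_ae^{\ip{\mu_a}{t}}$ with $g(0)=0$, and let $h$ be any power series with $h(0)=1$.
Given the Taylor coefficients of $gh$ up to a constant order and with inverse polynomial error, we recover $g$ in polynomial time (Algorithm~\ref{alg:main} and Theorem~\ref{thm:main}).
The recovery is up to a scalar factor and a common translation of the $\mu_a$s, which an unknown multiplier can always hide.

\paragraph{Blind deconvolution}
Suppose that $\eta$ has mean zero and enough finite moments.
Suppose also that we know one direction in which $\eta$ is sub-exponential and the range of the means is at least $400\log(1/w_{min})$ times the scale of the noise.
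Then we estimate all $\mu_a$s and $w_a$s with polynomially many samples and in polynomial time (Algorithm~\ref{alg:one} and Theorem~\ref{thm:one}).
The condition involves only the two extreme means in that direction.
Other means may be at inverse polynomial distance from each other, and in the remaining $d-1$ dimensions the noise may be polynomially larger than the signal.
If $400$ is replaced by $0.4$, the parameters are no longer identifiable (Lemma~\ref{lem:lower}).

\paragraph{Two mixtures}
Suppose that we have unpaired samples of $Z_1+\eta$ and $Z_2+\eta$.
The supports may be disjoint, or they may overlap or coincide as long as the weights differ.
Then we recover both discrete distributions, up to a common translation, for \emph{every} noise distribution (Theorem~\ref{thm:two}).
The cost depends polynomially on a quantile of $\norm{\eta}$.

\medskip
The degrees of our polynomial bounds depend on $q$.
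They come from the Nullstellensatz and a compactness argument, and we do not estimate them.

\subsection{Related work}

The closest work is \cite{CR}.
We go from $d$ to $d^q$ components and drop the assumption on the third moment of the noise.
In exchange, our result for one mixture needs the condition on the range of the means, which \cite{CR} does not need.
Order-3 tensor decomposition has advanced since, to rank $(2-\eps)d$ for generic tensors \cite{KMW} and to all tensors that satisfy Kruskal's condition \cite{Sivan}.
To use such algorithms here one has to know the third cumulant of the noise. Moreover, by a parameter count, a third cumulant determines at most $O(d^2)$ generic components.

Polynomially many smoothed components can be estimated for Gaussians with a known common covariance \cite{ABGRV} or with diagonal covariances \cite{BCMV}.
Without separation, \cite{KKLZ} estimates the parameters for known noise with a slowly decaying characteristic function, and \cite{DD} estimates the density for spherical Gaussian noise.
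Clustering algorithms such as \cite{HL,KSS,LL} apply to large classes of noise but need every pair of means to be well separated.
We know of no published polynomial time guarantee for overlapping components and unknown noise of arbitrary shape, even for $k\le d$.

In statistics, model \eqref{eq:model} has been studied with symmetric noise in one dimension \cite{BMV,HWH}.
Symmetry can be traded for dependence between observations \cite{GR} or for independent blocks of coordinates in the noise \cite{GLL}.
These works concern identifiability and rates of convergence.

The use of zeros of a transform for blind deconvolution goes back to Lane and Bates \cite{LB} in imaging; see also \cite{CO}.
Here the frequencies do not lie on a known grid, the dimension is large, and only a local piece of the zero set is available.
We borrow several other ideas.
Learning polynomials that vanish on the parameters and then searching their zero set is the strategy of \cite{DK}.
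The dimension count in Lemma~\ref{lem:smoothed} is of the kind used with shifted partial derivatives \cite{GKS}.
The functionals in Definition~\ref{def:vi} are known in proof complexity as Nullstellensatz designs \cite{Buss}.
Lemma~\ref{lem:roots} adapts the moment matrix method for real roots \cite{LLR}.

\section{Notation and preliminaries}\label{sec:prelim}

We count arithmetic operations on real numbers.
Spectral decompositions and convex programs are needed only to inverse polynomial accuracy, and we solve the latter with the ellipsoid method.

\paragraph{Vectors and polynomials}
The pairing $\ip{\cdot}{\cdot}$ is bilinear, also over $\CC$, and $\ee_a$ is a standard basis vector.
For $E\subseteq[k]$, $A_E$ is the matrix with columns $\mu_a$, $a\in E$.
We write $y\wedge z$ for the vector of $2\times2$ minors of $[y,z]$.
The norm of a polynomial is the Euclidean norm of its coefficients, and functionals carry the dual norm.
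For a power series $F$, $\norm{F}_r$ is the norm of its Taylor polynomial of order $r$.
For a form $Q$ in $k$ variables let
\[
Q^\circ=Q(-x_2-\dots-x_k,\,x_2,\dots,x_k)
\]
be its restriction to the hyperplane $\sum_ax_a=0$.

\paragraph{Orders of magnitude}
We fix an integer $j\ge1$, and a \emph{constant} is a number that depends only on $j$.
There is a size parameter $B\ge2$ and an input error $\delta\in(0,1)$.
An object is \emph{bounded} if its norm is at most $B^C$, \emph{non-negligible} if its norm is at least $B^{-C}$, and \emph{small} if its norm is at most $B^C\delta^{1/C}$, for a constant $C$.
The exponents in a conclusion may depend on those in the hypotheses, but degrees and truncation orders never do.
At the end we take $\delta$ so that all small quantities that occur are much less than all non-negligible ones.

All polynomials below have constant degree and $B^{O(1)}$ variables, and estimates on power series concern only a constant order.
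So products, compositions and derivatives preserve boundedness, as does inverting a series with constant term $1$. A bounded object times a small one is small.
If $Q$ is a bounded form, then $Q-Q^\circ$ is $\sum_ax_a$ times a bounded form.

\paragraph{Covariants}
A \emph{covariant of degree $n$} is a form $P(F)$ of degree $n$ in the derivatives $\partial^\alpha F(0)$, $1\le|\alpha|\le n$, such that
\[
P(Fh)=h(0)^nP(F)\qquad\text{for all series $F,h$ with $F(0)=0$.}
\]
This is a linear condition on $P$, so an orthonormal basis of the covariants can be computed in polynomial time.
Let $P[F](t)$ be the same form evaluated at the derivatives $\partial^\alpha F(t)$.
The difference $P[Fh]-h^nP[F]$ is a polynomial in $F$, $h$ and their derivatives, and it vanishes when the undifferentiated $F$ is set to zero.
Hence
\begin{equation}\label{eq:cov}
P[Fh]=h^nP[F]+FH,
\end{equation}
where $H$ is bounded if $P,F,h$ are.

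\section{Recovering an exponential sum from its zeros}

Let $k\ge3$, $\mu_a\in\RR^d$, $u_a\in\CC\setminus\{0\}$, and
\begin{equation}\label{eq:setup}
U_a(t)=u_ae^{\ip{\mu_a}{t}},\qquad g=\sum_{a\in[k]}U_a,\qquad f=gh,\qquad g(0)=0,\quad h(0)=1 .
\end{equation}
We are given an approximation of $f$ and want to find $g$.
To a covariant $P$ we associate the polynomials
\[
\hat P(x)=P\Bigl(\sum_ax_ae^{\ip{\mu_a}{t}}\Bigr),\qquad
\bar P(y,z)=P\bigl(e^{\ip{y}{t}}+e^{\ip{z}{t}}-2\bigr).
\]
The first satisfies $P[g]=\hat P(U)$.
The second does not depend on the unknown parameters.
For distinct $a,b,c$ we call $\xi_{abc}=(\mu_a-\mu_c,\ \mu_b-\mu_c)\in\RR^{2d}$ a \emph{true pair}.
By covariance,
\begin{equation}\label{eq:true}
\bar P(\xi_{abc})=\hat P(\ee_a+\ee_b-2\ee_c).
\end{equation}

Here is the algorithm in the absence of errors.
A covariant for which $P[f]$ is a multiple of $f$ is a differential equation satisfied by the hypersurface $g=0$.
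By \eqref{eq:cov} these equations do not depend on $h$, and we can find them by linear algebra.
We show that they hold for the zero set of \emph{every} exponential sum with the same frequencies, including sums with only three terms.
So every true pair solves the known polynomial system $\bar P(y,z)=0$.
We find the true pairs among its solutions and read off the differences $\mu_a-\mu_c$.

The difficulty is to show that there are enough equations of \emph{constant} degree.
If the $\mu_a$s were linearly independent, we could restrict $t$ to a subspace on which all but three terms of $g$ are constant, and eliminate a constant number of coefficients.
For $k\gg d$ there is typically no such subspace.
But it is enough that its existence cannot be refuted in low degree.

\begin{definition}[Virtual independence]\label{def:vi}
Vectors $\mu_1,\dots,\mu_k\in\RR^d$ are \emph{$(j,M,\tau)$-independent} if for each $b\in[k]$ there is a linear functional $\DD_b$ of norm at most $\tau$ on the real polynomials of degree at most $M$ in $v\in\RR^d$ such that $\DD_b1=1$ and $\DD_b$ vanishes on all multiples of
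\[
\ip{\mu_b}{v}-1\qquad\text{and of}\qquad\ip{\mu_a}{v}^j\quad(a\ne b).
\]
\end{definition}

Linearly independent vectors satisfy this for $j=1$ and every fixed $M$: let $\DD_b$ be evaluation at a dual basis vector. Then $\tau$ is polynomial in $1/\sigma_k(A_{[k]})$.
For larger $j$ the number of vectors can be of order $d^j$.

\begin{lemma}[Smoothed vectors]\label{lem:smoothed}
Fix $M\ge j$ and let $k\le(d/M)^j$.
Let $\mu_a\sim\mathcal N(\mu_a^0,\sigma^2I)$ be independent, with $\norm{\mu^0_a}\le\rho$ and $0<\sigma\le1$.
With probability at least $0.99$, the $\mu_a$s are $(j,M,\tau)$-independent for some $\tau=\poly(d,\rho,1/\sigma)$.
\end{lemma}

The proof is in Appendix~\ref{app:smoothed}.
If $k\le d^q$ we take $j=\lfloor q\rfloor+1$, and the lemma applies for every fixed $M$ once $d$ is large enough.

\subsection{Approximation algorithm and main theorem}

Algorithm~\ref{alg:main} uses constants $n_0\le n_1$ and $r$, chosen in Section~\ref{sec:together}.
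It measures series with $\norm{\cdot}_r$, and $H$ ranges over polynomials of degree at most $r$.
Each occurrence of ``bounded'', ``small'' and ``non-negligible'' stands for a fixed threshold as in Section~\ref{sec:prelim}.
The analysis sets these thresholds one after the other.

\begin{algorithm}[ht]
\caption{Exponential sum from one zero}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} approximation $\tilde f$ of $f$, size parameter $B$, error bound $\delta$.
\State for each $n\le n_1$, form the linear map $(P,H)\mapsto P[\tilde f]-\tilde fH$, where $P$ is a covariant of degree $n$. Collect its right singular vectors $(P_i,H_i)$ with singular value at most $\sqrt\delta$, including a basis of its kernel;\label{st:eq}
\State apply Lemma~\ref{lem:roots} to the polynomials $\bar P_i$ to get a list of points $\xi=(y,z)\in\RR^{2d}$;\label{st:list}
\State accept $\xi$ if it passes the following tests:\label{st:test}
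\Statex \quad (i) $\xi$ is bounded, $y\wedge z$ is non-negligible and all $\bar P_i(\xi)$ are small;
\Statex \quad (ii) there are bounded covariants $X,X'$ of degree $n_0$ and a bounded $H$ such that $\bar X(\xi)=1$ and $X'[\tilde f]-e^{\ip{y}{t}}X[\tilde f]-\tilde fH$ is small;
\Statex \quad (iii) for the $X$ found in (ii), $X[\tilde f]-\tilde fH$ is non-negligible for all bounded $H$;
\Statex \quad (iv) tests (ii) and (iii) also succeed with $e^{\ip{z}{t}}$ in place of $e^{\ip{y}{t}}$;
\State pick an accepted $(y,z)$. Collect $0$, $y$ and every $z'$ such that some $(y',z')$ with $y'-y$ small is accepted. Merge points at small distance, and call the results $\nu_1,\dots,\nu_k$;\label{st:points}
\State find bounded $\tilde u$ and $H$ such that $\sum_a\tilde u_ae^{\ip{\nu_a}{t}}-\tilde fH$ is small and the point $0$ has coefficient $1$;\label{st:weights}
\Statex \textbf{Outputs:} $\nu_a$ and $\tilde u_a$ for $a\in[k]$.
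\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:main}]\label{thm:main}
For every $j\ge1$ there are constants $L,M,C$ with the following property.
Let $f$ be as in \eqref{eq:setup}, with $k\ge3$ and $(j,M,\tau)$-independent $\mu_a$s.
Let $B$ be an upper bound on $d$, $k$, $\tau$, $\norm{h}_L$ and all $\norm{\mu_a}$, $|u_a|$, $1/|u_a|$.
Let $\eps\in(0,1)$, $\delta=(\eps/B)^C$ and $\norm{\tilde f-f}_L\le\delta$.
Then Algorithm~\ref{alg:main} runs in time $\poly(B,1/\eps)$ and outputs $k$ terms such that, after relabeling and for some $c\in[k]$,
\[
\norm{\nu_a-(\mu_a-\mu_c)}\le\eps,\qquad|\tilde u_a-u_a/u_c|\le\eps\qquad\text{for all }a\in[k].
\]
\end{theorem}

\begin{proofidea}
Let $E$ be a set of indices of constant size.
Virtual independence lets us compute as if there were a subspace on which $g$ equals $\sum_{a\in E}u_ae^{s_a}$ plus a polynomial of constant degree.
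Such functions have a constant number of parameters.
By the Nullstellensatz, facts about them have certificates of constant degree, and these transfer to robust facts about $g$.

We use this in two ways.
First, a transcendence argument shows that the true pairs satisfy all equations found in step~\ref{st:eq}.
Second, we construct determinantal equations which certify that each true pair is an isolated solution.
The system can have other solutions, even positive dimensional families of them, but a semidefinite program finds all solutions that have such a certificate.
Finally, step~\ref{st:test} accepts only pairs of sparse combinations of the $\mu_a$s, and among those the determinantal equations leave only the true pairs.
\end{proofidea}

The full proof is in Section~\ref{sec:proof}.

\section{Blind deconvolution with noise of arbitrary shape}

We now apply Algorithm~\ref{alg:main} to model \eqref{eq:model}.
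We normalize $\EE\eta=0$, assume $w_a\ge w_{min}$ for all $a$, and write $\lambda=\log(1/w_{min})$.
Since $k\ge3$, we have $\lambda\ge1$.
What we need is a zero of the first factor of \eqref{eq:mgf} at which the second factor is under control.

\begin{assumption}\label{as:direction}
We are given $v\in\RR^d$ such that $\EE e^{|\ip{\eta}{v}|}\le2$ and $\max_{a,b}\ip{\mu_a-\mu_b}{v}\ge400\lambda$.
\end{assumption}

Sometimes $v$ can be found from the data.
If $\EE e^{|\ip{\eta}{v}|}\le2$ for all unit $v$, then $\cov(\eta)\preceq2I$.
If also the top eigenvalue of $\cov(Z)$ is at least $(201\lambda)^2$, then the top eigenvector of an accurate sample covariance of $Y$ satisfies the assumption, because a range is at least twice a standard deviation.

\begin{algorithm}[ht]
\caption{Blind deconvolution with noise of arbitrary shape}\label{alg:one}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} iid.\ samples of $Y$ (a fresh batch for each estimate), $v$, $\eps$, bounds $w_{min},\rho,\tau$.
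\State estimate $\EE\ip{Y}{v}$ by $m_0$ to within $1$, and set $W=\ip{Y}{v}-m_0$;
\State let $\tilde S$ be the empirical $(1-w_{min}/2)$-quantile of $|W|$;
\State on a fine grid in the complex disc $|\zeta|\le22\lambda/\tilde S$, choose $\zeta$ that minimizes the modulus of the sample mean of $e^{\zeta W}$;
\State estimate the coefficients of $\sum_{|\alpha|\le L}\EE[Y^\alpha e^{\zeta W}]\,t^\alpha/\alpha!$ and run Algorithm~\ref{alg:main} on the result;
\State let $\tilde w$ be the probability vector proportional to $|\tilde u_ae^{-\zeta\ip{\nu_a}{v}}|$, and let $\tilde\mu_a$ be $\nu_a-\sum_b\tilde w_b\nu_b$ plus the sample mean of $Y$;
\Statex \textbf{Outputs:} $\tilde\mu_a$ and $\tilde w_a$ for $a\in[k]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:one}]\label{thm:one}
Fix $j$ and let $L,M$ be as in Theorem~\ref{thm:main}.
Let $Y=Z+\eta$ have $k\ge3$ means that are $(j,M,\tau)$-independent, and let Assumption~\ref{as:direction} hold.
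Suppose that $\EE\eta=0$ and that $\rho$ bounds $\norm{v}$, $(\EE\norm{\eta}^{4L})^{1/(4L)}$ and all $\norm{\mu_a}$.
Then Algorithm~\ref{alg:one} uses $\poly(d,\tau,\rho,w_{min}^{-1},\eps^{-1})$ samples and time. With probability at least $0.99$, after relabeling, $\norm{\tilde\mu_a-\mu_a}\le\eps$ and $|\tilde w_a-w_a|\le\eps$ for all $a$.
\end{theorem}

\paragraph{Existence of a zero}
We use the classical principle that a zero-free disc forces bounds on cumulants (see \cite{MS} for much stronger forms).

\begin{lemma}\label{lem:zero}
Let $W_0$ be a real random variable with mean zero that takes each of its values with probability at least $w_{min}$, and let $S=\max|W_0|>0$.
Then $\EE e^{\zeta W_0}=0$ for some $|\zeta|\le11\lambda/S$.
\end{lemma}
\begin{proof}
Suppose not, and let $R=11\lambda/S$.
Then $K(\zeta)=\log\EE e^{\zeta W_0}=\sum_{n\ge2}K_n\zeta^n$ is analytic on $|\zeta|\le R$ and has real part at most $RS$.
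Carath\'eodory's inequality gives $|K_n|R^n\le2RS$, so $K(\pm R/5)\le RS/10$.
For one of the two signs, the extreme value of $W_0$ gives $K(\pm R/5)\ge RS/5-\lambda$.
Thus $RS\le10\lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $S=\max_a|\ip{\mu_a-\EE Z}{v}|\ge200\lambda$.
From $\PP[|\ip{\eta}{v}|>x]\le2e^{-x}$ we get $\PP[|W|\ge S-3]\ge0.7w_{min}$ and $\PP[|W|>2S]\le0.1w_{min}$.
So $S/2\le\tilde S\le2S$ with high probability.
By Lemma~\ref{lem:zero}, the disc in step 3 contains a zero of $\EE e^{\zeta W}$.

On this disc $|\zeta|\le44\lambda/S<1/4$ and $|\zeta|(S+1)\le45\lambda$.
Therefore $\EE e^{4|\zeta W|}\le2w_{min}^{-180}$.
By Cauchy--Schwarz, the derivative of $\EE e^{\zeta W}$ and the variances of $Y^\alpha e^{\zeta W}$, $|\alpha|\le L$, are polynomially bounded.
By Chebyshev's inequality and a union bound, for any $\delta>0$, a grid and a sample of size polynomial in $1/\delta$ and the other parameters give $|\EE e^{\zeta W}|\le\delta$ at the chosen $\zeta$ and error at most $\delta$ in step 4.

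Let $h_0=\EE e^{\zeta\ip{\eta}{v}}$.
By Jensen's inequality, $|h_0-1|\le2^{1/4}-1<1/5$.
By independence, the polynomial estimated in step 4 agrees up to order $L$ with $gh$, where
\[
u_a=h_0w_ae^{\zeta(\ip{\mu_a}{v}-m_0)},\qquad
h(t)=h_0^{-1}\sum_{|\alpha|\le L}\EE\bigl[\eta^\alpha e^{\zeta\ip{\eta}{v}}\bigr]\frac{t^\alpha}{\alpha!}.
\]
The numbers $|u_a|^{\pm1}$ and $\norm{h}_L$ are polynomially bounded, and $|\sum_au_a|\le\delta$.
Changing $u_1$ by at most $\delta$ makes the sum zero and changes $gh$ by at most $\delta$ times a polynomial.
So Theorem~\ref{thm:main} gives $\mu_a-\mu_c$ and $u_a/u_c$ to any inverse polynomial accuracy.
Step 5 is correct because $(u_a/u_c)e^{-\zeta\ip{\mu_a-\mu_c}{v}}=w_a/w_c$, with all factors polynomially bounded, and $\sum_aw_a\mu_a=\EE Y$.
\end{proof}

Once $Z$ is known, the cumulants of $\eta$ up to order $L$ follow by subtraction.

\paragraph{Optimality}
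The logarithmic factor in Assumption~\ref{as:direction} cannot be removed, even with unlimited samples.

\begin{lemma}\label{lem:lower}
Let $3\le k<d$ and $w_{min}\le1/k$.
There are two models \eqref{eq:model} with $k$ linearly independent means and bounded noise of mean zero that satisfy Assumption~\ref{as:direction}, for the same $v$ and with $0.4$ in place of $400$, and in which $Y$ has the same distribution but $Z$ does not.
\end{lemma}
\begin{proof}
Take linearly independent means with $\norm{\mu_1}=\lambda/2$ and $\norm{\mu_a}\le1/20$ for $a>1$.
Give $\mu_1$ weight $w=w_{min}$ and split the remaining weight equally.
Then $\mu=\EE Z$ has norm less than $1/4$, and
\[
\EE e^{\norm{Z-\mu}}\le e^{1/4}\bigl(e^{1/20}(1-w)+\sqrt w\bigr)<2 .
\]
Let $O$ be an orthogonal map that fixes $\mu_1$ and $\mu$ but does not preserve the set of means.
Let $Z'$ be an independent copy of $OZ$.
The two models are $Z+(Z'-\mu)$ and $Z'+(Z-\mu)$, with $v=\mu_1/\norm{\mu_1}$.
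In both, the range of the means along $v$ is at least $\lambda/2-1/20\ge0.4\lambda$.
\end{proof}

\section{Blind deconvolution from two mixtures}

The difference of two moment generating functions always vanishes at the origin.
So a second mixture with the same noise supplies a zero, at any signal-to-noise ratio.

\begin{theorem}\label{thm:two}
Fix $j$ and let $M$ be as in Theorem~\ref{thm:main}.
Let $\mu_1,\dots,\mu_k$, $k\ge3$, be $(j,M,\tau)$-independent with norms at most $\rho$.
Let $Z_1,Z_2$ take value $\mu_a$ with probabilities $w_{1a},w_{2a}\ge0$, where $|w_{1a}-w_{2a}|\ge w_{min}$ for all $a$.
Let $\eta$ be any independent random vector with $\PP[\norm{\eta}\le\rho]\ge0.9$.
There is an algorithm that uses $\poly(d,\tau,\rho,w_{min}^{-1},\eps^{-1})$ time and samples of $Z_1+\eta$ and $Z_2+\eta$ and, with probability at least $0.99$, estimates to within $\eps$ both weight vectors and, up to a common translation, all $\mu_a$s.
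\end{theorem}
\begin{proof}
Let $N_i(t)=\sum_aw_{ia}e^{\ip{\mu_a}{t}}$ and $R=N_1/N_2$.
On the complex ball of radius $1/(4\rho)$ we have $|N_i-1|<0.3$, so $R$ is analytic there and $|R|\le2$.
For real $t$ in this ball, the characteristic function of $\eta$ has real part at least $0.9\cos(1/4)-0.1>3/4$.
Hence $R(\sqrt{-1}\,t)$ is the quotient of the characteristic functions of the two mixtures, and the denominator has modulus at least $1/2$.
We can thus estimate these values to any inverse polynomial accuracy $\delta_0$.
Finite differences with step $\theta$ give the Taylor coefficients of $R$ up to order $L$ with error $\poly(d,\rho)(\theta+\delta_0\theta^{-L})$.
Now $f=R-1$ has the form \eqref{eq:setup}, with $u=w_1-w_2$ and $h=1/N_2$.
Algorithm~\ref{alg:main} gives the means up to translation.

For the weights, find probability vectors $w'_1,w'_2$ whose exponential sums $N'_1,N'_2$ on the estimated means make $\norm{N'_1-RN'_2}_L$ small.
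This is a feasible convex program.
We may replace the estimated means by the true ones and multiply by $N_2$.
Lemma~\ref{lem:estimate}(a) below then shows that the quadratic form
\[
\ip{w'_1}{x}\ip{w_2}{x}-\ip{w_1}{x}\ip{w'_2}{x}
\]
is small.
Its gradient at the all-ones vector is $(w'_1-w_1)-(w'_2-w_2)$, so this vector is small.
Up to a small error, the form is then $\ip{w'_1-w_1}{x}\ip{w_2-w_1}{x}$.
Since $w_2-w_1$ is non-negligible, both $w'_i-w_i$ are small.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We work under the hypotheses of the theorem.
Each lemma holds when $L$ and $M$ are large enough constants.
We apply the Nullstellensatz only to a constant number of systems, each determined by $j$ alone.
So the exponents, degrees and coefficients of the resulting identities are constants.

\subsection{Virtual coordinates}

\begin{lemma}\label{lem:virtual}
Let $E\subseteq[k]$ have constant size $m$, and let $D$ be a constant.
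There is a bounded real linear functional $\DD_E$ on the polynomials of degree at most $D$ in a matrix $V\in\RR^{d\times E}$ such that $\DD_E1=1$ and $\DD_E$ vanishes on all multiples of
\begin{equation}\label{eq:gens}
\text{the entries of }A_E^\top V-I,\qquad\text{and the coefficients in $s$ of }\ip{\mu_a}{Vs}^{jm}\quad(a\notin E).
\end{equation}
Moreover, $\sigma_m(A_E)$ is non-negligible.
\end{lemma}
\begin{proof}
Let $\DD'=\bigotimes_{b\in E}\DD_b$ act on polynomials in a matrix $V'$ with columns $v_b$.
Up to degree $M$, it vanishes on multiples of $\ip{\mu_b}{v_b}-1$ and of $\ip{\mu_a}{v_b}^j$, $a\ne b$.
We compute modulo these polynomials.
Then $A_E^\top V'=I+K$, where $K$ is the off-diagonal part, and $K^{jm^2}=0$ by pigeonhole.
So $V(V')=V'\sum_{i<jm^2}(-K)^i$ satisfies $A_E^\top V(V')=I$.
For $a\notin E$, $\ip{\mu_a}{V(V')s}$ is a combination of the $m$ polynomials $\ip{\mu_a}{v_b}$, so its $jm$-th power is zero.
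All these identities have constant degree, and we can set $\DD_Eq=\DD'q(V(V'))$.
Finally, $\DD_EV$ is a bounded right inverse of $A_E^\top$.
\end{proof}

We extend $\DD_E$ to complex coefficients by linearity.
We write $\equiv$ for equality up to a combination of the polynomials \eqref{eq:gens} with multipliers of constant degree.
For series in $s$ this is meant coefficientwise, up to a constant order.
Thus
\begin{equation}\label{eq:restrict}
e^{\ip{\mu_a}{Vs}}\equiv e^{s_a}\quad(a\in E),\qquad
e^{\ip{\mu_a}{Vs}}\equiv\sum_{i<jm}\frac{\ip{\mu_a}{Vs}^i}{i!}\quad(a\notin E).
\end{equation}
We always take $D$ large enough that $\DD_E$ respects the congruences we use.

\subsection{Polynomial relations on the zero set}

In this subsection we show that $\sum_aU_a=0$ generates all homogeneous relations of constant degree among the $U_a$s on the zero set of $g$, and that a Taylor expansion of constant order detects this.

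\begin{lemma}\label{lem:ax}
Let $m\ge3$ and $G(s)=\sum_{a=1}^mu_ae^{s_a}+p(s)$, where all $u_a\ne0$, $p$ is a polynomial and $G(0)=0$.
Let $q(x,s)$ be a polynomial such that $q(u_1e^{s_1},\dots,u_me^{s_m},s)$ agrees with a multiple of $G$ to every finite order at $0$.
Then $\sum_ax_a+p(s)$ divides $q$.
\end{lemma}
\begin{proof}
By Krull's intersection theorem, the function in the statement is a multiple of $G$ in the ring of convergent series.
So it vanishes on a connected complex manifold $\Omega\subseteq\{G=0\}$ of dimension $m-1$.

We claim that $\Omega$ is not contained in an affine hyperplane.
Otherwise $G$ would vanish on that hyperplane.
On a hyperplane, at most one pair among $0,s_1,\dots,s_m$ has constant difference.
As $m\ge3$, some $s_a$ is outside this pair.
Then $e^{s_a}$ is linearly independent of the other exponentials and the polynomials, which contradicts $u_a\ne0$.

By Ax's theorem (Theorem~\ref{thm:ax}), the $2m$ functions $u_ae^{s_a},s_a$ on $\Omega$ have transcendence degree at least $2m-1$.
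So their prime ideal of relations has height at most one.
It contains the irreducible polynomial $\sum_ax_a+p(s)$, which therefore generates it.
\end{proof}

\begin{lemma}[Zero estimate]\label{lem:estimate}
For each constant $n\ge1$ there is a constant $r(n)$ such that the following holds for every bounded form $Q$ of degree $n$ in $k$ variables.
\begin{enumerate}
\item[(a)] $\norm{Q}\le B^{O(1)}\norm{Q(U)}_{r(n)}$.
\item[(b)] $\norm{Q^\circ}\le B^{O(1)}\norm{Q(U)-gH}_{r(n)}^{\Omega(1)}$ for every bounded $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a monomial of $Q$ or of $Q^\circ$.
Choose $E$ of size $3\le m\le n+2$ that contains $1$ and the indices in this monomial.
Let $Q_E$ be $Q$ with the variables outside $E$ set to zero.
The coefficient of the monomial is a coefficient of $Q_E$ or of $Q_E^\circ$, respectively.
Write $ue^s=(u_ae^{s_a})_{a\in E}$.
By \eqref{eq:restrict},
\begin{equation}\label{eq:shape}
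g(Vs)\equiv G(s)=\sum_{a\in E}u_ae^{s_a}+p(s),\qquad
Q(U(Vs))\equiv q(ue^s,s),\qquad q=Q_E(x)+q'(x,s).
\end{equation}
Here $G(0)=0$, $\deg p<jm$, and $q'$ has degree less than $n$ in $x$ and at most $njm$ in $s$.
The coefficients of $p$ and $q'$ are bounded polynomials in $V$.
The coefficients of $Q_E$ do not depend on $V$.

(a) The function $q(ue^s,s)$ is a combination of a constant number of linearly independent functions $s^\beta e^{\ip{\alpha}{s}}$.
Each coefficient in this combination is a fixed linear function of the Taylor coefficients up to a constant order.
This applies in particular to $u^\alpha$ times the coefficient of $x^\alpha$ in $Q_E$.
Now apply $\DD_E$ and divide by $u^\alpha$.

(b) For the moment regard $(u,p,q)$ of the shape \eqref{eq:shape} as free complex parameters, with $G(0)=0$.
Let $\mathcal C_r$ be the set of parameters such that all $u_a\ne0$, $Q_E^\circ\ne0$, and $q(ue^s,s)$ agrees with a multiple of $G$ to order $r$.
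These sets are constructible and decreasing.
At a point of their intersection, $\sum_ax_a+p$ would divide $q$ by Lemma~\ref{lem:ax}.
Comparing terms of top degree in $x$, $\sum_ax_a$ would divide $Q_E$, contrary to $Q_E^\circ\ne0$.
By Fact~\ref{fact:chain}, $\mathcal C_r$ is empty for some constant $r$.

Add as further parameters the coefficients of a polynomial $H'(s)$ of degree $r$.
Let $F_1,F_2,\dots$ be $G(0)$ and the Taylor coefficients of $q(ue^s,s)-GH'$ up to order $r$.
These are polynomials in the parameters.
For each coefficient $\theta$ of $Q_E^\circ$, the Nullstellensatz gives an identity
\[
\Bigl(\theta\prod_{a\in E}u_a\Bigr)^{\nu}=\sum_iR_iF_i .
\]
Substitute the values from \eqref{eq:shape}, and the truncation of $H(Vs)$ for $H'$.
The left side does not depend on $V$.
Each $R_i$ becomes a bounded polynomial in $V$.
Each $F_i$ becomes zero or congruent to a coefficient of $(Q(U)-gH)(Vs)$, which is a polynomial in $V$ of norm at most $B^{O(1)}\norm{Q(U)-gH}_r$.
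Applying $\DD_E$ gives the bound on $\theta$.
\end{proof}

\subsection{Determinantal equations}

We call a bounded covariant $P$ an \emph{equation} if $\hat P^\circ=0$.
In this subsection we construct the equations that single out the true pairs.
Fix a set $E$ of constant size $m\ge3$.
Let $\mathcal F$ be the finite set of pairs $(\pi_1-\pi_3,\pi_2-\pi_3)$, where $\pi_1,\pi_2,\pi_3$ are distinct elements of $\{0\}\cup\{\ee_a:a\in E\}$.

\paragraph{Part 1: rigidity of trinomials}

\begin{lemma}\label{lem:rigid}
Let $\ell,\ell'\in\CC^E$ be linearly independent and $T=e^{\ip{\ell}{s}}+e^{\ip{\ell'}{s}}-2$.
Let $G=\sum_{a\in E}x_ae^{s_a}+p(s)\ne0$, with $p$ a polynomial, be a multiple of $T$ near $0$.
Then $(\ell,\ell')=(\pi_1-\pi_3,\pi_2-\pi_3)\in\mathcal F$ and $G$ is a scalar multiple of $e^{\ip{\pi_3}{s}}T$.
\end{lemma}
\begin{proof}
Use $\ip{\ell}{s}$, $\ip{\ell'}{s}$ and $m-2$ further linear forms $s'$ as coordinates.
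On $T=0$ the first two equal $\log\omega$ and $\log(2-\omega)$ for a parameter $\omega$ near $1$, and $s'$ is free.
Consider the functions
\[
\omega^{\alpha}(2-\omega)^{\beta}(\log\omega)^{i}(\log(2-\omega))^{i'}\,e^{\ip{\gamma}{s'}}(s')^{\iota},
\]
with $(\alpha,\beta)$ ranging over representatives modulo $\mathbb Z^2$.
They are linearly independent over $\CC(\omega)$.
Indeed, the last two factors are independent over functions of $\omega$. Monodromy around $0$ and $2$ multiplies the powers by $e^{2\pi\sqrt{-1}\alpha}$ and $e^{2\pi\sqrt{-1}\beta}$, respectively, and shifts one logarithm at a time.

It follows that $p$ is constant, so $G$ is an exponential sum with frequencies in $\{0\}\cup\{\ee_a\}$.
It also follows that the terms in each class of frequencies modulo $\mathbb Z\ell+\mathbb Z\ell'$ add up to zero on $T=0$.
The frequencies are affinely independent, so a class has at most three terms.
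A class gives a linear relation among functions $\omega^\alpha(2-\omega)^\beta$ with distinct integer pairs $(\alpha,\beta)$, so it has exactly three.
Normalize so that the least $\alpha$ and the least $\beta$ are $0$.
Evaluating at $0$ and at $2$ shows that each minimum is attained at least twice.
So the three functions are $\omega^\alpha$, $(2-\omega)^\beta$ and $1$, with $\alpha,\beta\ge1$.
Differentiating the relation gives $\alpha=\beta=1$.
Hence the class contributes a scalar multiple of $e^{\ip{\pi_3}{s}}T$, with frequencies $\pi_3+\ell$, $\pi_3+\ell'$, $\pi_3$.
There is only one class, because $\ell$ is a difference of two frequencies in at most one way.
\end{proof}

\paragraph{Part 2: a rank condition}
To see directions outside the virtual subspace, we add a variable $\kappa$ with $\kappa^2=0$.
Let $\mathcal A_i$ be $\CC[s,\kappa]/(\kappa^2)$ modulo the terms of total degree greater than $i$.
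For $\gamma\in\CC^E$, let $\mathcal G_\gamma$ be the space with basis
\[
e^{s_a}(1+\gamma_a\kappa)\quad(a\in E),\qquad s^\iota,\ \kappa s^\iota\quad(|\iota|<jm).
\]
For $\varphi\in\mathcal A_i$ with zero constant term, let $\Phi(\varphi,\gamma)$ be the matrix of
\[
\mathcal G_\gamma\times\mathcal A_{i-1}\to\mathcal A_i,\qquad(G,H)\mapsto G-\varphi H,
\]
in this basis and the monomial bases.
By ``column $a$'' we mean the column of $e^{s_a}(1+\gamma_a\kappa)$.

\begin{lemma}\label{lem:rank}
The following holds for some constant $i=i(m)$.
Let $\ell,\ell'\in\CC^E$ be linearly independent and
\begin{equation}\label{eq:phi}
\varphi=e^{\ip{\ell}{s}}(1+\alpha\kappa)+e^{\ip{\ell'}{s}}(1+\beta\kappa)-2 .
\end{equation}
If $\Phi(\varphi,\gamma)$ has a nonzero kernel, then the kernel is a line and $(\ell,\ell')\in\mathcal F$.
If moreover $(\ell,\ell')=(\ee_a-\ee_c,\ee_b-\ee_c)$, then $\alpha=\gamma_a-\gamma_c$ and $\beta=\gamma_b-\gamma_c$.
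\end{lemma}
\begin{proof}
The linear part of $\varphi$ is not a zero divisor in $\CC[s,\kappa]/(\kappa^2)$, so multiplication by $\varphi$ is injective from $\mathcal A_{i-1}$ to $\mathcal A_i$.
Thus the kernel is identified with a subspace of $\mathcal G_\gamma$, and these subspaces decrease with $i$.
The parameters $(\ell,\ell',\alpha,\beta,\gamma)$ for which the lemma fails form a decreasing sequence of constructible sets.
By Fact~\ref{fact:chain} it is enough to prove the conclusions for the intersection of the subspaces.
By Krull's theorem, this intersection consists of the multiples of $\varphi$ in $\mathcal G_\gamma$.

Write $\varphi=T+\kappa T'$ and let $G_0+\kappa G_1=\varphi\,(H_0+\kappa H_1)$ lie in $\mathcal G_\gamma$.
If $G_0=0$, then $G_1=TH_1$ is a polynomial, and it is zero by Lemma~\ref{lem:rigid}.
So a multiple is determined by $G_0=TH_0$, and Lemma~\ref{lem:rigid} gives the first two conclusions.
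In the last case we may take $G_0=e^{s_a}+e^{s_b}-2e^{s_c}$ and $H_0=e^{s_c}$.
Then
\[
TH_1=G_1-H_0T'=(\gamma_a-\alpha)e^{s_a}+(\gamma_b-\beta)e^{s_b}-2\gamma_ce^{s_c}+\text{polynomial}.
\]
By Lemma~\ref{lem:rigid} this is a scalar multiple of $G_0$, so $\gamma_a-\alpha=\gamma_b-\beta=\gamma_c$.
\end{proof}

Fix $i=i(m)$ and let $n(m)=\dim\mathcal A_{i-1}\ge i$.
The lemma implies that $\Phi$ has at least as many rows as columns.
Let $\Delta_J(\ell,\ell',\alpha,\beta,\gamma)$ be the maximal minors of $\Phi(\varphi,\gamma)$ for $\varphi$ as in \eqref{eq:phi}, indexed by sets of rows $J$.

\paragraph{Part 3: from minors to covariants}

\begin{lemma}\label{lem:eqs}
Let $\xi^*=\xi_{abc}$ be a true pair.
\begin{enumerate}
\item[(a)] There are a constant $\nu$ and a bounded real polynomial $\chi(\xi)$ with $\chi(\xi^*)=1$ such that, for every coordinate $l\in[2d]$, $\chi\cdot(\xi_l-\xi^*_l)^\nu$ is a sum of $B^{O(1)}$ terms $R\bar P$, where $R$ is a monomial of constant degree and $P$ is an equation of degree $n(3)$.
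\item[(b)] For each $a'\in\{a,b\}$ there are bounded covariants $X,X'$ of degree $n(3)$ such that $\bar X(\xi^*)=1$ and $x_{a'}\hat X(x)=x_c\hat X'(x)$ whenever the coordinates of $x$ add up to zero.
\end{enumerate}
Also, for every $E$ of constant size $m\ge3$:
\begin{enumerate}
\item[(c)] There are equations $P_J$ of degree $n(m)$ with $\bar P_J(A_E\ell,A_E\ell')=\Delta_J(\ell,\ell',0,0,0)$ for all $\ell,\ell'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a bounded $v\in\RR^d$ and a series $F$ with $F(0)=0$, consider
\[
\Phi_F=\Phi\bigl(F(Vs+\kappa v),\,A_E^\top v\bigr).
\]
Replacing $F$ by $Fh$ multiplies the block of $n(m)$ columns that belong to $H$ by a triangular matrix with diagonal $h(0)$.
So every minor of $\Phi_F$ that uses all these columns is a covariant of degree $n(m)$ whose coefficients are bounded polynomials in $V$.
Multiplying it by a bounded polynomial in $V$ and applying $\DD_E$ gives a bounded covariant.

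Let $F=\sum_ax_ae^{\ip{\mu_a}{t}}$ with $\sum_ax_a=0$.
By \eqref{eq:restrict}, $F(Vs+\kappa v)$ is congruent to an element $G$ of $\mathcal G_{A_E^\top v}$ whose coordinates are polynomials in $V$.
So $\Phi_F\,(G,1)\equiv0$, and the vector $(G,1)$ has an entry $1$ and has entry $x_a$ in column $a$.
By Cramer's rule all maximal minors of $\Phi_F$ are congruent to zero.
The covariants obtained from maximal minors are therefore equations.
Evaluating them at trinomials, we conclude that for every bounded polynomial $R(V)$ and every $J$,
\begin{equation}\label{eq:family}
\DD_E\bigl[R(V)\,\Delta_J\bigl(V^\top y,V^\top z,\ip{y}{v},\ip{z}{v},A_E^\top v\bigr)\bigr]=\bar P(y,z)\quad\text{for an equation }P .
\end{equation}
Part (c) is the case $R=1$, $v=0$, since $V^\top A_E\equiv I$.

For (a), take $E=\{a,b,c\}$.
Choose a real polynomial $\psi(\ell,\ell')$ that equals $1$ at $(\ee_a-\ee_c,\ee_b-\ee_c)$ and vanishes on the rest of $\mathcal F$ and on all linearly dependent pairs.
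A $2\times2$ minor times suitable affine functions will do.
By Lemma~\ref{lem:rank} and the Nullstellensatz, for some constant $\nu$ the polynomials
\[
\psi^\nu(\alpha-\gamma_a+\gamma_c)^\nu\qquad\text{and}\qquad\psi^\nu(\beta-\gamma_b+\gamma_c)^\nu
\]
lie in the ideal of the $\Delta_J$.
Substitute the arguments from \eqref{eq:family}, with $v$ a standard basis vector.
The expressions in parentheses become coordinates of $\xi-\xi^*$ and do not depend on $V$.
Expand the multipliers in monomials of $\xi$ and apply $\DD_E$.
This gives (a) with $\chi(y,z)=\DD_E[\psi(V^\top y,V^\top z)^\nu]$.
We have $\chi(\xi^*)=1$ because $V^\top A_E\equiv I$.

For (b), take the same $E$ and $v=0$.
At the trinomial of $\xi^*$, the matrix $\Phi_F$ is congruent to a fixed numerical matrix.
By Lemma~\ref{lem:rank}, the kernel of this matrix is spanned by one vector, with entries $1,1,-2$ in columns $a,b,c$.
So there is a set of rows on which the minor that omits only column $c$ is a nonzero constant.
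On these rows, apply $\DD_E$ to the minors of $\Phi_F$ that omit column $c$ and column $a'$, and call the results $X$ and $X'$.
Cramer's rule and $\Phi_F\,(G,1)\equiv0$ give $x_{a'}\hat X=\pm x_c\hat X'$ on the hyperplane.
Adjust the sign and divide by the constant $\bar X(\xi^*)$.
\end{proof}

\subsection{Finding isolated solutions}

\begin{lemma}\label{lem:roots}
Given $B^{O(1)}$ bounded polynomials $F_i$ in $\xi\in\RR^{2d}$, one can compute in time $\poly(B,1/\delta)$ a list of $B^{O(1)}$ points with the following property.
Let $\xi^*$ be a bounded point at which all $F_i$ are small.
Suppose there is a bounded real polynomial $\chi$ of degree at most $D$ with $\chi(\xi^*)=1$ such that, for every $l$, $\chi\cdot(\xi_l-\xi^*_l)^\nu$ equals $\sum_iR_{il}F_i$ plus a small polynomial, with bounded $R_{il}$.
Then the list contains a point at small distance from $\xi^*$.
The constants $D,\nu$ and the implicit degrees and exponents are fixed in advance.
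\end{lemma}
\begin{proof}
We may assume that $\nu$ is a power of two.
Let $D'$ be a large constant.
Let $\mathcal K$ be the convex set of bounded real linear functionals $\Lambda$ on polynomials of degree at most $2D'$ such that $\Lambda(q^2)\ge0$ for real $q$ and $\Lambda(qF_i)$ is small for all monomials $q$, whenever the degrees allow.
Choose the thresholds so that $\mathcal K$ contains evaluation at each $\xi^*$ as above, with a factor two to spare.
Adding $\delta B^{-O(1)}$ times a Gaussian expectation to such an evaluation shows that $\mathcal K$ contains a ball of radius $\delta B^{-O(1)}$.

Let $N$ be the dimension of the space of polynomials of degree at most $D$.
On this space define the inner product $(q,q')=\Lambda(qq')+\delta\ip{q}{q'}$, where the last term pairs coefficients.
Let $\Gamma$ be its Gram matrix.
Compute $\Lambda\in\mathcal K$ that maximizes the concave function $\log\det\Gamma$ to within $1$.
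Let $\mathbf m$ be the vector of monomials evaluated at $\xi^*$.
Mixing $\Lambda$ with evaluation at $\xi^*$, with weight $1/(N+1)$ on the latter, multiplies $\det\Gamma$ by at least $e^{-1}(1+\mathbf m^\top\Gamma^{-1}\mathbf m/N)$.
Hence $\mathbf m^\top\Gamma^{-1}\mathbf m\le e^2N$, and
\begin{equation}\label{eq:mass}
1=\chi(\xi^*)^2\le e^2N\,(\chi,\chi).
\end{equation}

Fix $l$ and let $\theta_p=\Lambda(\chi^2(\xi_l-\xi_l^*)^{2p})$.
By hypothesis $\theta_\nu$ is small.
Cauchy--Schwarz gives $\theta_p^2\le\theta_0\theta_{2p}$, so $\theta_1$ is small.
Define the self-adjoint operator $T_l$ by $(T_lq,q')=\Lambda(\xi_lqq')$.
For all $q$,
\[
\bigl|((T_l-\xi_l^*)\chi,q)\bigr|\le\bigl(\sqrt{\theta_1}+\sqrt\delta\,|\xi^*_l|\,\norm{\chi}\bigr)\sqrt{(q,q)} .
\]
For the rest of the proof, lengths refer to $(\cdot,\cdot)$.
By \eqref{eq:mass}, the unit vector $\chi_0$ in the direction of $\chi$ satisfies $\norm{(T_l-\xi_l^*)\chi_0}\le\theta$ for all $l$, where $\theta$ is a known small number.

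It remains to find approximate common eigenvectors of the $T_l$, which need not commute.
Split the spectrum of each $T_l$ into clusters at all gaps longer than $\sqrt\theta$.
Each cluster has diameter at most $N\sqrt\theta$.
Call a sequence of clusters, one for each of $T_1,\dots,T_p$, \emph{live} if their spectral projections $\Pi_1,\dots,\Pi_p$ are such that $\sum_{l\le p}(I-\Pi_l)$ has an eigenvalue at most $(3N)^{-2}$.
Two distinct live sequences of the same length use orthogonal spectral subspaces at some position.
So the corresponding unit eigenvectors have inner product at most $2/(3N)$ in absolute value.
Any $N+1$ such vectors would be linearly independent, so there are at most $N$ live sequences of each length.
Prefixes of live sequences are live, so we can list them by extending one coordinate at a time.
For each live sequence of length $2d$, output a point with one coordinate from each cluster.

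Some eigenvalue of $T_l$ is within $\theta$ of $\xi^*_l$, and the component of $\chi_0$ outside its cluster has length at most $2\sqrt\theta$.
These clusters form a live sequence, and its output is at small distance from $\xi^*$.
\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
n_0=n(3),\qquad n_1=\max_{3\le m\le4n_0+3}n(m),\qquad r=1+\max_{n\le2n_1+1}r(n),\qquad L=r+n_1 .
\]
Take $M$ large enough for all resulting uses of Lemma~\ref{lem:virtual}.
In every expression in the algorithm, replacing $\tilde f$ by $f$ causes a small error.
We write $F\approx F'$ if $F-F'-gH$ is small for some bounded $H$.
Since $h$ and $1/h$ are bounded, it makes no difference whether we use $g$ or $f$ in this definition.
By \eqref{eq:cov}, for every bounded covariant $P$ of degree $n\le n_1$ there is a bounded $H$ with
\begin{equation}\label{eq:reduce}
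P[f]=h^n\hat P^\circ(U)+fH .
\end{equation}

\emph{Steps~\ref{st:eq} and~\ref{st:list}.}
We have $P_i[f]\approx0$.
By \eqref{eq:reduce} and Lemma~\ref{lem:estimate}(b), $\hat P_i^\circ$ is small.
By \eqref{eq:true}, $\bar P_i$ is small at every true pair.
Conversely, let $P$ be an equation of degree at most $n_1$.
By \eqref{eq:reduce}, $\norm{P[\tilde f]-\tilde fH}_r\le B^{O(1)}\delta$ for a bounded $H$.
So $(P,H)$ is within $B^{O(1)}\sqrt\delta$ of the span of the $(P_i,H_i)$, and
\begin{equation}\label{eq:span}
\text{$\bar P$ is a bounded linear combination of the $\bar P_i$ plus a small polynomial.}
\end{equation}
By Lemmas~\ref{lem:eqs}(a) and~\ref{lem:roots}, the list contains a point at small distance from each true pair.

\emph{Points near true pairs are accepted.}
Let $\xi$ be such a point, near $\xi_{abc}$.
It passes test (i), since $\sigma_3(A_{\{a,b,c\}})$ is non-negligible.
The covariants of Lemma~\ref{lem:eqs}(b) satisfy
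$X'[f]\approx(u_a/u_c)e^{\ip{\mu_a-\mu_c}{t}}X[f]$.
After rescaling, they show that test (ii) is feasible.
Choose the bound on $H$ in test (iii) large enough to include the $H$ of \eqref{eq:reduce} for every $X$ allowed in test (ii).
Any such $X$ has $|\bar X(\xi_{abc})|\ge1/2$, so $\hat X^\circ$ is non-negligible by \eqref{eq:true}.
By \eqref{eq:reduce} and Lemma~\ref{lem:estimate}(b), it passes test (iii) for a suitable threshold.
Test (iv) is the same.

\emph{Accepted points are sparse.}
Let $(y,z)$ be accepted, and let $Q=\hat X$ and $Q'=\hat X'$ come from test (ii).
Then
\begin{equation}\label{eq:ratio}
Q'(U)\approx e^{\ip{y}{t}}Q(U).
\end{equation}
By test (iii) and \eqref{eq:reduce}, $Q^\circ$ is non-negligible.
So is $Q'^\circ$, by Lemma~\ref{lem:estimate}(b) and $Q(U)\approx e^{-\ip{y}{t}}Q'^\circ(U)$.
For bounded $v,v'\in\RR^d$ consider the derivation
\[
\nabla=(\partial_{v'}g)\,\partial_v-(\partial_vg)\,\partial_{v'} .
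\]
Since $\nabla g=0$, we can apply it to \eqref{eq:ratio}, losing one order.
Eliminating the exponential gives
\[
Q\,\nabla Q'-Q'\,\nabla Q-(\nabla\ip{y}{t})\,QQ'\approx0 ,
\]
where $Q,Q'$ are evaluated at $U$.
As $\partial_vU_a=\ip{\mu_a}{v}U_a$, the left side is $S(U)$ for a bounded form $S$ of degree $2n_0+1$.
By Lemma~\ref{lem:estimate}(b), $S^\circ$ is small.

Let $E$ consist of $1,2,3$ and the indices in a largest term of $Q^\circ$ and in a largest term of $Q'^\circ$.
Take $v'=\mu_2-\mu_1$, and let $v$ be any unit vector orthogonal to all $\mu_a-\mu_1$, $a\in E$.
Restrict all forms to vectors $x$ that are supported on $E$ and satisfy $\sum_ax_a=0$.
There the form $\sum_a\ip{\mu_a}{v}x_a$, which represents $\partial_vg$, vanishes. Also, $\partial_v$ multiplies both $Q$ and $Q'$ by $n_0\ip{\mu_1}{v}$.
So the restriction of $S^\circ$ is
\[
-\ip{y}{v}\Bigl(\sum_{a\in E\setminus\{1\}}\ip{\mu_a-\mu_1}{v'}x_a\Bigr)Q^\circ Q'^\circ .
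\]
The last three factors are non-negligible polynomials of constant degree in a constant number of variables, so their product is non-negligible.
Hence $\ip{y}{v}$ is small for every such $v$.

Argue in the same way for $z$, and let $E$ now be the union of the two index sets, so $|E|\le4n_0+3$.
We have shown that $(y,z)$ is at small distance from a pair $(A_E\ell,A_E\ell')$ with real $\ell,\ell'$ and $\sum_a\ell_a=\sum_a\ell'_a=0$.
By Lemma~\ref{lem:virtual}, $\ell$ and $\ell'$ are bounded.

\emph{Accepted points are near true pairs.}
By test (i), \eqref{eq:span} and Lemma~\ref{lem:eqs}(c), all $\Delta_J(\ell,\ell',0,0,0)$ are small.
Multiply any coordinate of $\ell\wedge\ell'$ by the product of the squared distances from $(\ell,\ell')$ to the points of $\mathcal F$, each written as a polynomial.
By Lemma~\ref{lem:rank}, the result vanishes at all common complex zeros of the $\Delta_J(\cdot,\cdot,0,0,0)$.
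By the Nullstellensatz, it is small at our $(\ell,\ell')$.
Test (i) makes $\ell\wedge\ell'$ non-negligible, so $(\ell,\ell')$ is at small distance from $\mathcal F$.
The elements of $\mathcal F$ whose two coordinate sums vanish are the pairs $(\ee_a-\ee_c,\ee_b-\ee_c)$.
Thus $(y,z)$ is at small distance from a true pair.

\emph{Steps~\ref{st:points} and~\ref{st:weights}.}
By Lemma~\ref{lem:virtual}, the differences $\mu_a-\mu_c$, $a\ne c$, are at non-negligible distance from $0$ and from each other.
So the chosen $y$ determines its indices $a$ and $c$, and step~\ref{st:points} produces exactly one point at small distance from each $\mu_b-\mu_c$, $b\in[k]$.
Step~\ref{st:weights} is feasible, with $\tilde u=u/u_c$.
Any solution satisfies $\sum_a(\tilde u_a/u_a)U_a\approx0$.
By Lemma~\ref{lem:estimate}(b), the ratios $\tilde u_a/u_a$ have small differences.
Since $\tilde u_c=1$, the vector $\tilde u-u/u_c$ is small.

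We used a constant number of thresholds.
For a large enough constant $C$, the choice $\delta=(\eps/B)^C$ makes every small quantity at most $\eps$ and much less than every non-negligible one.
Apart from Lemma~\ref{lem:roots}, the algorithm consists of $B^{O(1)}$ singular value decompositions and convex constrained least squares problems, each of size $B^{O(1)}$.
The bound on the running time follows.
\end{proof}

\appendix

\section{Smoothed vectors are virtually independent}\label{app:smoothed}

\begin{proof}[Proof of Lemma~\ref{lem:smoothed}]
Fix $b$ and condition on all $\mu_a$ with $a\ne b$.
The dimensions of the spaces of forms of degrees $M$ and $M-j$ on $\RR^d$ have ratio
$\prod_{i=M-j+1}^M(d+i-1)/i\ge(d/M)^j>k-1$.
So there is a real form $\Psi$ of degree $M$ and norm $1$, chosen independently of $\mu_b$, with $\partial_{\mu_a}^j\Psi=0$ for all $a\ne b$.
The top degree of the Hermite expansion gives $\EE\Psi(\mu_b)^2\ge\sigma^{2M}$.
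By Theorem~\ref{thm:cw} and a union bound, with probability $0.99$ we have, for all $b$, $|\Psi(\mu_b)|\ge(\Omega(\sigma/(kM)))^M$ and $\norm{\mu_b}\le\poly(d,\rho)$.

For a polynomial $q$ with homogeneous parts $q_0,\dots,q_M$, set
\[
\DD_bq=\frac{1}{M!\,\Psi(\mu_b)}\sum_{i=0}^Mq_i(\partial)\,\partial_{\mu_b}^{M-i}\,\Psi .
\]
Then $\DD_b1=1$ and $\DD_b(\ip{\mu_b}{v}q)=\DD_bq$ for $\deg q<M$.
Also, $\DD_b$ vanishes on multiples of $\ip{\mu_a}{v}^j$ for $a\ne b$.
Its norm is at most $\poly(d,\rho)/|\Psi(\mu_b)|$.
\end{proof}

\section{Technical lemmas}

The first statement is a special case of \cite[Theorem 3]{Ax}.

\begin{theorem}[Ax]\label{thm:ax}
Let $\Omega\subseteq\CC^m$ be a connected complex manifold that is not contained in an affine hyperplane.
Then the functions $s_1,\dots,s_m,e^{s_1},\dots,e^{s_m}$ on $\Omega$ generate a field of transcendence degree at least $m+\dim\Omega$ over $\CC$.
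\end{theorem}

\begin{theorem}[Carbery and Wright \cite{CW}]\label{thm:cw}
If $P$ is a nonzero real polynomial of degree $M$ in a standard Gaussian vector, then
$\PP[\,|P|\le\theta(\EE P^2)^{1/2}\,]=O(M\theta^{1/M})$ for all $\theta>0$.
\end{theorem}

\begin{fact}\label{fact:chain}
A decreasing sequence of nonempty constructible subsets of $\CC^N$ has nonempty intersection.
\end{fact}
\begin{proof}
The Zariski closures stabilize.
Take an irreducible component of the stable closure.
Each set in the sequence contains a nonempty Zariski open subset of this component, and these subsets have a common point by Baire's theorem.
\end{proof}

\end{document}
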